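\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\theoremstyle{definition}
\newtheorem*{notation*}{Notation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Threshold for Root-$N$ Inference in High-Dimensional Graph-Based Linear Models with Separated Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals in a high-dimensional linear model with $N$ observations and an unknown design distribution. For sparse coefficients, intervals of length $N^{-1/2}$ exist only when the sparsity is below about $\sqrt N$. We show that graph structure moves this barrier, and we find its new position. Let the coefficients be piecewise polynomial of order $k$ on a $d$-dimensional lattice, where $d<2k+2$, and $k$ is odd if $d>1$. Suppose that the $s$ knots have unknown locations and sizes, and that their minimum spacing is comparable to that of $s$ evenly spaced points. Then root-$N$ inference for every linear contrast is possible if and only if
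\[
s=O\big(N^{(2k+2)/(2k+2+d)}\big).
\]
For piecewise constant sequences the threshold is $N^{2/3}$. It has no logarithmic gap, and it is attained by solving quadratic programs. We need no bound from above or below on the size of the coefficients, and no structure in the precision matrix.
\end{abstract}

\section{Introduction}

Suppose that we observe a response $y\in\R^N$ and a random design $X\in\R^{N\times n}$, with $n\gg N$, related by
\begin{equation}\label{linear}
y=X\beta^*+\varepsilon .
\end{equation}
We want a confidence interval of length $O(N^{-1/2})$ for a contrast $a^T\beta^*$. When $\beta^*$ has $s$ nonzero entries, the de-biased Lasso of Zhang and Zhang \cite{ZZ}, van de Geer et al.\ \cite{vdG}, and Javanmard and Montanari \cite{JM14} provides one if $s\log n=o(\sqrt N)$. This is the familiar requirement that $\beta^*$ be estimable at a rate faster than $N^{-1/4}$. It can be relaxed if the design covariance is known or has a sparse inverse \cite{JM18,BZ}. Without such information, Cai and Guo \cite{CG} showed that it is essentially necessary. The recent theory for black-box nuisance estimators is likewise unimprovable on sparse linear classes \cite{GYCF}.

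Often the coordinates of $\beta^*$ are the nodes of a graph, and $\beta^*$ is piecewise constant \cite{fused} or piecewise polynomial \cite{GTF} on it. This means that a graph difference $\Delta^{(k+1)}\beta^*$ has few nonzero entries, called knots. For piecewise constant coefficients, Xu, Fan and Negahban \cite{XFN} and Wang et al.\ \cite{WPYR} obtained estimation rates that depend on the number of knots. Wang and Loh \cite{WL} treated all orders $k$ and took up the problem of inference. They gave confidence intervals for coordinates and tests for the equality of adjacent coordinates. Their guarantees require $\|\beta^*\|_0\log n=o(\sqrt N)$, so the graph brings no gain over the sparse theory. Yet their known-variance intervals have accurate coverage in a simulation with $N=200$ and $50$ nonzero coefficients, which form five pieces of length ten.

This raises the question of how many knots inference can tolerate. If knots may be adjacent, the model contains isolated spikes, and the sparse lower bound applies. The question has content when the pieces have a minimum length, a standard condition in the theory of trend filtering \cite{GLCS}. Our contributions are as follows.

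\begin{itemize}
\item \emph{A sharp threshold.} For well-spaced knots on a $d$-dimensional lattice, root-$N$ inference is possible exactly when $s=O(N^{(2k+2)/(2k+2+d)})$ (Corollary~\ref{cor:threshold}). In one dimension this gives $N^{2/3}$, $N^{4/5}$ and $N^{6/7}$ for constant, linear and quadratic pieces. At these thresholds the best possible $\ell_2$-errors are $N^{-1/6}$, $N^{-1/10}$ and $N^{-1/14}$. For general spacing we find the boundary up to a logarithm.

\item \emph{A procedure that attains it.} A pilot estimate defines a weighted trend filtering seminorm in which $\beta^*$ is small, however large its knots are. Balancing the design in the dual seminorm gives uniformly valid intervals (Theorem~\ref{thm:inference}). The same weights give a polynomial-time pilot that has the minimax rate for well-spaced knots, with no logarithmic loss (Theorem~\ref{thm:pilot}).

\item \emph{A lower bound for all procedures.} Above the threshold, the design can be correlated with the fine position of each knot in a way that biases the contrast and cannot be detected (Theorem~\ref{thm:lower}). For piecewise constant sequences, the edge test of \cite{WL} can be carried out at the root-$N$ scale exactly when $s=O(N^{2/3})$ (Corollary~\ref{cor:edge}).
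\end{itemize}

Our procedure builds on two older ideas. One is undersmoothing in partially linear models, as in Donald and Newey \cite{DN}. The other is linear estimation under a convex constraint, developed by Donoho \cite{Donoho}, Hirshberg and Wager \cite{HW}, and Armstrong, Koles\'ar and Kwon \cite{AKK}. Both start from a known smoothness or norm bound. Our parameter space has none, since its convex hull is all of $\R^n$.

Section~\ref{sec:setup} defines the model. Section~\ref{sec:est} treats estimation, Section~\ref{sec:inf} treats inference, and Section~\ref{sec:disc} lists what remains open. The appendices contain all proofs.

\begin{notation*}
The vector $\delta_\tau$ is the indicator of node $\tau$. The Gaussian width of $T\subset\R^n$ is $\mathsf w(T)=\E\sup_{v\in T}\langle g,v\rangle$, where $g\sim N(0,I_n)$. Positive constants $c,C,C_1,\dots$, including those implicit in $\asymp$, depend only on $k$, $d$, and the quantities $C_x$ and $\eta$ introduced below. Unnumbered constants may change from line to line.
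\end{notation*}

\section{Problem setup and background}\label{sec:setup}

The underlying graph is the periodic lattice $\T=(\mathbb Z/m\mathbb Z)^d$, with $n=m^d$ nodes. We write $|\tau-\tau'|$ for the periodic sup-distance. Let $F$ be the oriented incidence matrix and $L=F^TF$ the Laplacian. Following \cite{GTF,WL}, the difference operator $\Delta=\Delta^{(k+1)}$ is $L^{(k+1)/2}$ for odd $k$ and $FL^{k/2}$ for even $k$.

\begin{assumption}\label{as:graph}
Either $d=1$ or $k$ is odd, and $\nu:=k+1-d/2>0$.
\end{assumption}

When $d=1$ we orient each edge from $\tau$ to $\tau+1$ and label it $\tau$. Thus $\Delta$ is always an $n\times n$ convolution matrix whose null space consists of the constants. For even $k$ and $d\ge2$, the support of $\Delta\beta$ is a union of edge cuts, so isolated knots do not exist.

\begin{definition}
A \emph{knot} of $\beta$ is a node $\tau$ with $(\Delta\beta)_\tau\ne0$. The class $\cS(k,s,\ell)$ consists of all $\beta\in\R^n$ with at most $s$ knots, any two of which are at distance at least $\ell$.
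\end{definition}

We take $\ell$ to be an integer with $100(k+2)\le\ell\le m$. At most $D:=n/\ell^d$ knots fit on the lattice, so we assume $1\le s\le D$. We call the knots \emph{well spaced} if $D=O(s)$. The quantity that governs inference is
\begin{equation}\label{index}
A=\frac{s}{\sqrt N}\Big(\frac DN\Big)^{\nu/d}.
\end{equation}
Its first factor is the one familiar from sparse regression, and its second is the gain from the graph.

\begin{assumption}\label{as:design}
For a constant $C_x\ge2$, the rows of $X$ are i.i.d., centered and $C_x$-sub-Gaussian, with covariance $C_x^{-1}I\preceq\Sigma\preceq C_xI$. The noise $\varepsilon\sim N(0,\sigma^2I_N)$ is independent of $X$, and $1/2\le\sigma\le1$.
\end{assumption}

Both assumptions are in force throughout. The law of the rows and the value of $\sigma$ are unknown. Since $\cS(k,s,\ell)$ is a cone, the bound $\sigma\le1$ is a choice of units. We write $\Theta=\Sigma^{-1}$.

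\begin{definition}
For a unit vector $a$, the \emph{minimax radius} $\cR(a)$ is the infimum of all $t$ for which some estimator $\hat\theta$ satisfies $\mathbb P(|\hat\theta-a^T\beta^*|>t)\le0.1$ for every $\beta^*\in\cS(k,s,\ell)$ and every law in Assumption~\ref{as:design}.
\end{definition}

The midpoint of a confidence interval is an estimator. Lower bounds on $\cR(a)$ therefore also limit the length of uniformly valid intervals.

\section{Graph-based adaptive estimation}\label{sec:est}

\subsection{Locally adaptive weights}

Partition $\T$ into boxes $R$ with sides between $\ell/40$ and $\ell/20$. There are at most $40^dD$ of them. Let $R^+$ be the set of nodes within distance $\ell/4$ of $R$, and define
\[
\cN_R(u)=\max\big\{\langle\varphi,u\rangle:\ \operatorname{supp}\varphi\subset R^+,\ \|\Delta^T\varphi\|_2\le1\big\}.
\]
The square of this seminorm is a quadratic form. Given a preliminary estimate $\bar\beta$ and a radius $r>0$, we fit one knot to $\bar\beta$ in each box:
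\[
(z_R,\hat\kappa_R)\in\argmin_{z\in R,\ \kappa\in\R}\ \cN_R(\Delta\bar\beta-\kappa\delta_z),
\qquad
h_R^0=\min\Big\{\ell,\ \Big(\frac{r}{\sqrt s\,|\hat\kappa_R|}\Big)^{1/\nu}\Big\}.
\]
Here $h_R^0$ is the precision with which a knot of size $\hat\kappa_R$ can typically be located. Let $h_R$ be the least element of $\{1,2,4,\dots\}$ with $h_R\ge h_R^0$. Define the weights $\rho=\rho(\bar\beta,r)$ by
\begin{equation}\label{weights}
\rho_{z_R}=0,\qquad
\rho_\tau=\Big(\frac{(h_R+|\tau-z_R|)^2}{h_R}\Big)^{\nu}\quad\text{for }\tau\in R\setminus\{z_R\},
\end{equation}
and put $\|v\|_\rho=\sum_\tau\rho_\tau|(\Delta v)_\tau|$. Two lemmas describe these weights. The first says that the truth is small in this seminorm.

\begin{lemma}\label{lem:local}
If $\beta^*\in\cS(k,s,\ell)$ and $\|\bar\beta-\beta^*\|_2\le r$, then $\|\beta^*\|_{\rho(\bar\beta,r)}\le C_1\sqrt s\,r$.
\end{lemma}

The second says that, at a cost of $M$ degrees of freedom, the Gaussian width of the unit ball of the seminorm can be reduced to order $(D/M)^{\nu/d}$.

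\begin{lemma}\label{lem:width}
For any weights of the form \eqref{weights} and any $M\ge D$, the unit ball of the norm
\[
\|v\|_{\rho,M}=\sqrt M\,\|v\|_2+(D/M)^{\nu/d}\,\|v\|_\rho
\]
has Gaussian width at most $C$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. The square in \eqref{weights} is what allows both to hold without logarithms.

\subsection{Main results}

Fix $\eta\in(0,1/4]$ and reserve $N'=\lfloor\eta N\rfloor$ observations for estimation. Let $T=\lceil\log_4\log n\rceil$. Form disjoint batches $(X^{(j)},y^{(j)})$ of size $N_j=\lfloor2^{-j-2}N'\rfloor$ for $0\le j<T$, and of size $N_T=\lfloor N'/2\rfloor$ for $j=T$. For $j>T$, batch $j$ means batch $T$.

Put $r_j=2^jC_2\sqrt{D/N}$. Let $j_*$ be the least $j\ge T$ with $r_j\ge C_2(1+\|y^{(T)}\|_2/\sqrt N)$. Starting from $\hat\beta_{j_*}=0$, compute for $j=j_*-1,\dots,0$
\begin{equation}\label{pilot}
\hat\beta_j\in\argmin\Big\{\|y^{(j)}-X^{(j)}\beta\|_2^2:\ \|\beta\|_{\rho(\hat\beta_{j+1},r_{j+1})}\le C_1\sqrt s\,r_{j+1}\Big\}.
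\end{equation}
This takes $O(\log(N+\|y\|_2))$ convex quadratic programs. It is a reweighting scheme in the spirit of \cite{CWB}, with weights determined by the distance to the fitted knots.

\begin{theorem}[Estimation]\label{thm:pilot}
Let $\beta^*\in\cS(k,s,\ell)$ and $D\log n\le cN$. If $C_2$ is large enough, then with probability at least $1-Ce^{-cD}$,
\[
\|\hat\beta_0-\beta^*\|_2\le C_2\sqrt{D/N}.
\]
\end{theorem}

See Appendix~\ref{app:pilot} for the proof.

\begin{remark}
The class contains a subspace of dimension of order $s$, so no estimator has error of smaller order than $\sqrt{s/N}$. For well-spaced knots, Theorem~\ref{thm:pilot} is therefore optimal up to a constant.
\end{remark}

\section{Statistical inference}\label{sec:inf}

\subsection{Balancing estimators}

From now on, in all upper bounds, $(X,y,\varepsilon)$ refers to the remaining $N-N'$ observations. Let $\hat\beta$ be any estimate computed from the reserved ones, let $r$ be a bound on its error, and let $\rho=\rho(\hat\beta,r)$. For a unit vector $a$, solve
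\begin{equation}\label{balance}
(w_a,u_a)\in\argmin\Big\{\|w\|_2^2:\ X^Tw+\Delta^Tu=a,\ \ |u_\tau|\le\mu\rho_\tau\ \text{for all }\tau\Big\},
\qquad \mu=\frac{C_3}{\sqrt N}\Big(\frac DN\Big)^{\nu/d}.
\end{equation}
Our estimator of $a^T\beta^*$ is $\tilde\theta_a=w_a^Ty$. Programs of this form appear in \cite{JM14,AKK}. What is new is the data-dependent seminorm that defines the constraint.

\subsection{Main results}

\begin{theorem}[Upper bound]\label{thm:inference}
Let $\beta^*\in\cS(k,s,\ell)$ and $D\le cN$, and let $C_3$ be large enough. Condition on a pilot with $\|\hat\beta-\beta^*\|_2\le r$. With probability at least $1-Ce^{-cN}$ over $X$, the following holds for all unit vectors $a$ at once. The program \eqref{balance} is feasible, and
\[
\tilde\theta_a-a^T\beta^*=w_a^T\varepsilon+e_a,\qquad w_a^T\varepsilon\mid X\sim N(0,\sigma^2\|w_a\|_2^2),
\]
where
\[
\|w_a\|_2\le(1+4\eta)\sqrt{\frac{a^T\Theta a}{N}},\qquad
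|e_a|\le\bar e:=C_1C_3\,r\sqrt{\frac sN}\Big(\frac DN\Big)^{\nu/d}.
\]
\end{theorem}

See Appendix~\ref{app:inference} for the proof. With the pilot of Theorem~\ref{thm:pilot},
\begin{equation}\label{biasA}
\sqrt N\,\bar e\le CA\sqrt{D/s}.
\end{equation}
The next theorem shows that no procedure has error $O(N^{-1/2})$ once $A$ diverges.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $D\le N$ and $a=(1,\dots,1)^T/\sqrt n$, and put $x=\min\{A^{d/(d+\nu)},\,n/N\}$. If $x\ge C$, then
\[
\cR(a)\ge c\sqrt{x/N}.
\]
This holds even if the design is known to be Gaussian with $I/2\preceq\Sigma\preceq2I$.
\end{theorem}

See Appendix~\ref{app:lower} for the proof.

\begin{remark}\label{rem:high}
The gain requires enough smoothness relative to the dimension. If $k$ is odd and $d>2k+2$, then Theorem~\ref{thm:lower} holds with $x=\min\{s/\sqrt N,\,n/N\}$, so the $\sqrt N$ barrier persists despite the separation. The changes to the proof are given at its end.
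\end{remark}

\subsection{Some consequences}

In the following corollaries, which are proved in Appendix~\ref{app:cor}, we let $N\to\infty$ with
\begin{equation}\label{regime}
s\to\infty,\qquad n/N\to\infty,\qquad D\log n=o(N).
\end{equation}
We say that \emph{root-$N$ inference is possible} if $\sup_{\|a\|_2=1}\cR(a)=O(N^{-1/2})$.

\begin{corollary}[The threshold]\label{cor:threshold}
\begin{enumerate}
\item[(a)] For well-spaced knots, root-$N$ inference is possible if and only if $s=O(N^{(2k+2)/(2k+2+d)})$. In that case it is achieved by \eqref{pilot} and \eqref{balance}.
\item[(b)] For general spacing, $A=O(1)$ is necessary and $A\sqrt{\log n}=O(1)$ is sufficient.
\end{enumerate}
\end{corollary}

As $D$ increases from $s$ towards $N$, the boundary in (b) moves from the new threshold to the classical one. Below the threshold, the bias is negligible.

\begin{corollary}[Confidence intervals]\label{cor:ci}
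Let the knots be well spaced, with $s=o(N^{(2k+2)/(2k+2+d)})$. Use the pilot $\hat\beta_0$ with $r=r_0$, and set $\hat\sigma^2=\|y-X\hat\beta_0\|_2^2/(N-N')$. Uniformly over $\beta^*$, $a$ and the laws in Assumption~\ref{as:design}, the interval
\[
\tilde\theta_a\pm\big(1.96\,\hat\sigma\|w_a\|_2+\bar e\big)
\]
has coverage at least $0.95-o(1)$. Its half-length is at most $(1+4\eta+o_{\mathbb P}(1))\,1.96\,\sigma\sqrt{a^T\Theta a/N}$.
\end{corollary}

Since $\eta$ may be arbitrarily small, this is essentially the length obtained in \cite{WL} under $\|\beta^*\|_0\log n=o(\sqrt N)$. Here $\beta^*$ need not have any zero entries.

\begin{corollary}[Change points]\label{cor:edge}
Let $k=0$ and $d=1$, with well-spaced knots. For a given edge, consider testing $\beta^*_\tau=\beta^*_{\tau+1}$ against $|\beta^*_\tau-\beta^*_{\tau+1}|\ge t/\sqrt N$.
\begin{enumerate}
\item[(a)] Let $s=O(N^{2/3})$. For some fixed $t$ and all large $N$, a test based on $\tilde\theta_a$ has both error probabilities below $0.05$. Moreover, with probability tending to one, thresholding selects no false edge and selects every edge whose jump exceeds $t\sqrt{\log n/N}$, whatever the sizes of the other jumps.
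\item[(b)] Let $s/N^{2/3}\to\infty$. For some sequence $t\to\infty$ and all large $N$, the two worst-case error probabilities of every test sum to at least $0.95$.
\end{enumerate}
\end{corollary}

\begin{remark}
The upper bounds also hold on paths and grids without periodic boundary, if the knots stay at distance $\ell$ from the boundary. Normalized even reflection is an isometry into the periodic lattice of side $2m$, and it intertwines the Laplacians. One then completes each row of the design by an independent standard Gaussian vector in the orthogonal complement of the image. For $d=1$ the lower bounds also hold on the path, because the coefficient vectors in their proofs are constant on a stretch of length $\ell$ where the cycle can be cut.
\end{remark}

\section{Discussion}\label{sec:disc}

A weak spike in a sparse vector may be anywhere. A weak separated knot produces a signal that is spread over a whole piece, so a sieve of dimension proportional to $N$ absorbs most of it. A strong knot is located accurately, so the sieve can be refined around it. In either case a typical knot leaves a residual of order $N^{-1/2}(D/N)^{\nu/d}$. Balancing gains another factor $N^{-1/2}$, and summing over the knots gives $A/\sqrt N$.

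Several questions remain. Above the threshold we have not determined the minimax rate. For well-spaced knots and large $n$, we only know that $\sqrt N\sup_a\cR(a)$ lies between the orders $A^{d/(2k+2+d)}$ and $A$. When $D\gg s$, Corollary~\ref{cor:threshold}(b) has a logarithmic gap and uses an exhaustive search. Our intervals require $k$, $s$ and $\ell$ to be specified. Finally, piecewise constant images have knots along curves, and we expect their threshold to depend on the geometry of those curves.

\appendix

\section{Proofs of theorems}

The proofs use three supplementary results, Lemmas~\ref{lem:dev}--\ref{lem:green}, which are stated and proved in Appendix~\ref{app:supp}.

\subsection{Proof of Theorem~\ref{thm:pilot}}\label{app:pilot}

Weights of the form \eqref{weights} are determined by the pairs $(z_R,h_R)$, so there are at most $n^{CD}$ of them. Let $M_j=2^jD$ for $j<T$. For $j\ge T$, let $M_j=M_T$ be a constant multiple of $D\log n$, large enough that the number of weight vectors is at most $e^{M_T/4}$. Then
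\begin{equation}\label{ratio}
M_j/N_j\le C\,4^{\min(j,T)}D/N\le CD\log n/N,
\end{equation}
which is as small as we wish.

We claim that, with probability at least $1-Ce^{-cD}$, the weights $\rho$ used at each step $j$ satisfy
\begin{equation}\label{events}
\|X^{(j)}v\|_2\ge c\sqrt{N_j}\|v\|_2-C\|v\|_{\rho,M_j},\qquad
|\langle\varepsilon^{(j)},X^{(j)}v\rangle|\le C\sqrt{N_j}\|v\|_{\rho,M_j}
\end{equation}
for all $v$. For $j<T$ the weights are independent of the batch, so Lemmas~\ref{lem:width} and~\ref{lem:dev} give \eqref{events} with failure probability $Ce^{-M_j/2}$. For $j\ge T$ we take a union bound over all weight vectors, with total failure probability $Ce^{-M_T/4}$. This proves the claim.

Lemma~\ref{lem:dev}, applied to the direction of $\beta^*$, and the bound $\|\varepsilon^{(T)}\|_2\le2\sqrt N$ also give $\|y^{(T)}\|_2\ge c\sqrt N\|\beta^*\|_2-2\sqrt N$ with probability at least $1-Ce^{-cD}$. Hence $\|\hat\beta_{j_*}-\beta^*\|_2\le r_{j_*}$.

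Suppose now that $\|\hat\beta_{j+1}-\beta^*\|_2\le r_{j+1}=2r_j$, and let $v=\hat\beta_j-\beta^*$. By Lemma~\ref{lem:local}, $\beta^*$ is feasible in \eqref{pilot}. Therefore
\[
\|v\|_\rho\le4C_1\sqrt s\,r_j,\qquad \|X^{(j)}v\|_2^2\le2\langle\varepsilon^{(j)},X^{(j)}v\rangle .
\]
If $\|v\|_2>r_j$, then $\|v\|_{\rho,M_j}\le C\sqrt{M_j}\|v\|_2$, because $s\le D\le M_j$. By \eqref{ratio} and \eqref{events},
\[
cN_j\|v\|_2^2\le C\sqrt{N_jM_j}\,\|v\|_2 .
\]
Thus $\|v\|_2\le C2^j\sqrt{D/N}$, with $C$ independent of $C_2$. For large $C_2$ this contradicts $\|v\|_2>r_j$. The theorem follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:inference}}\label{app:inference}

The weights are independent of $X$. Apply Lemmas~\ref{lem:width} and~\ref{lem:dev} with $M=c'\eta^2N\ge D$, where $c'$ is small. Since $\sqrt{N-N'}\ge(1-\eta)\sqrt N$, with probability at least $1-Ce^{-cN}$ every $v$ satisfies
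\[
\|Xv\|_2\ge(1-2\eta)\sqrt N\,\|\Sigma^{1/2}v\|_2-C(D/N)^{\nu/d}\|v\|_\rho .
\]
Let $t_a=(1+4\eta)\sqrt{a^T\Theta a/N}$. We have $(1-2\eta)^{-1}\le1+4\eta$ and $a^T\Theta a\le C_x$, so for large $C_3$,
\[
a^Tv\le\sqrt{a^T\Theta a}\,\|\Sigma^{1/2}v\|_2\le t_a\|Xv\|_2+\mu\|v\|_\rho\qquad\text{for all }v.
\]
The right side is the support function of the compact convex set
\[
\{X^Tw+\Delta^Tu:\ \|w\|_2\le t_a,\ |u_\tau|\le\mu\rho_\tau\text{ for all }\tau\}.
\]
Hence $a$ belongs to this set. So \eqref{balance} is feasible and $\|w_a\|_2\le t_a$. Finally,
\[
w_a^Ty=a^T\beta^*-u_a^T\Delta\beta^*+w_a^T\varepsilon,
\]
and Lemma~\ref{lem:local} gives $|u_a^T\Delta\beta^*|\le\mu\|\beta^*\|_\rho\le\bar e$. The vector $w_a$ depends only on $X$ and the pilot, which gives the conditional law of $w_a^T\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct random vectors $P$ and $Q$, with $Q\in\cS(k,s,\ell)$. Their inner product is large, but noisy observations of them are nearly independent. We then embed them in a Gaussian regression through its joint covariance, as in \cite{CG}. Bumps with shared random signs are used for a similar purpose by Robins et al.\ \cite{Robins}. Here $Q$ cannot contain small bumps, so we encode the signs in the positions of its knots.

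\paragraph{Step 1: Geometry.}
Since $A\sqrt N\le s\le D\le N$ and $x\ge C$, the numbers $s$, $D$ and $N$ are all large. Place in $\T$ a regular array of $\asymp D$ disjoint cubes of side $(k+3)\ell$, called \emph{blocks}. Leave two adjacent blocks unused. From the others form $s'\asymp s$ disjoint \emph{groups}, each containing the same number $\asymp D/s$ of blocks. We choose $s'$ so that $(k+2)s'+3\le s$ and $s'\le N/1600$.

Let $b=\lceil(n/(Nx))^{1/d}\rceil$. Then $(b/\ell)^d\asymp D/(Nx)$, which is small. In coordinates relative to each block, pack the corner $[0,\ell)^d$ with $\asymp(\ell/b)^d$ disjoint cubes of side $(4k+8)b$, called \emph{bins}. Each group has the same number $J$ of bins, and the total number is $K=s'J\asymp Nx$.

Let $\mathbf e$ be the first lattice direction. In a bin $B$, let $\tau_{B,0}$ have all relative coordinates equal to $(k+2)b$, and let $\tau_{B,j}=\tau_{B,0}+jb\mathbf e$ for $j\le k+1$. With the bumps of Lemma~\ref{lem:basic}, set
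\[
\varphi_B=\sum_{j=0}^{k+1}(-1)^j\varphi_{\tau_{B,j},\,b/2},\qquad
\gamma=\|\Delta^T\varphi_B\|_2\le Cb^{-\nu},\qquad
\psi_B=\Delta^T\varphi_B/\gamma .
\]
Then $\varphi_B(\tau_{B,j})=(-1)^j$, and both $\varphi_B$ and $\psi_B$ are supported in $B$. The $\psi_B$ are orthonormal and orthogonal to the constants.

For a small constant $c_1$, define
\[
\lambda=\sqrt{\frac{N}{16K}},\qquad
\kappa=\frac{c_1\sqrt K}{s'\lambda b^\nu},\qquad
f_\tau=\kappa\,\Delta^+\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}\delta_{\tau+j\ell\mathbf e},
\]
where $\Delta^+$ is the pseudoinverse. The sum has mean zero, so the knots of $f_\tau$ are exactly the points $\tau+j\ell\mathbf e$. The Fourier transform of the sum is bounded by $C\min(1,\ell|\xi|)^{k+1}$. Summing Lemma~\ref{lem:basic}(b) over dyadic scales therefore gives $\|f_\tau\|_2\le C\kappa\ell^\nu$. Also,
\[
\kappa\ell^\nu\asymp c_1\frac{x\sqrt N}{s}\Big(\frac{Nx}{D}\Big)^{\nu/d}=c_1\frac{x^{1+\nu/d}}{A}\le c_1 .
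\]
Hence $\|f_\tau\|_2\le1$ if $c_1$ is small.

\paragraph{Step 2: The prior.}
Independently for each group $i$, draw three independent variables: a uniform sign $\zeta$, a uniform bin $B_*$ of the group, and $j\sim\mathrm{Binomial}(k+1,1/2)$. Set $\omega_{B_*}=\zeta(-1)^j$, and give every other bin $B$ of the group an independent uniform sign $\omega_B$. Put $Q_i=\zeta f_{\tau_{B_*,j}}$, and
\[
Q=\sum_{i=1}^{s'}Q_i,\qquad P=\lambda\sum_B\omega_B\psi_B .
\]
The knots of $Q$ are $\ell$-separated, so $Q\in\cS(k,s,\ell)$. The signs $\omega_B$ are i.i.d.\ uniform. Only the first knot of each $Q_i$ lies in a bin, and $\langle\psi_B,Q_i\rangle=\langle\varphi_B,\Delta Q_i\rangle/\gamma$. It follows that
\begin{equation}\label{inner}
\langle P,Q\rangle=s'\lambda\kappa/\gamma\ge cc_1\sqrt K,\qquad \|P\|_2^2=N/16,\qquad \E\|Q\|_2^2\le s' .
\end{equation}
The last bound holds because the $Q_i$ are independent and centered.

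\paragraph{Step 3: Mutual information.}
Let $U=P+g_1$ and $Y=Q+g_2$, with independent standard Gaussian vectors $g_1,g_2$. Let $U_i$ collect the coordinates $U_B=\langle U,\psi_B\rangle$ for the bins of group $i$. The remaining part of $U$ is independent noise. The pairs $(U_i,Q_i)$ are independent across groups, so the chain rule gives
\begin{equation}\label{chain}
I(U;Y)\le\sum_iI\big(U_i;\,Y,(U_{i'},Q_{i'})_{i'\ne i}\big)=\sum_iI(U_i;\,Q_i+g_2).
\end{equation}

Fix a group. Write $\E_0$ for expectation over a standard Gaussian $g$, and let $\Lambda(f)=\exp(\langle f,g\rangle-\|f\|_2^2/2)$. Given all the signs $\omega$, the law of $(\zeta,B_*,j)$ has density $1+\omega_{B_*}\zeta(-1)^j$ with respect to its marginal law. Also, $\E[\omega_B\mid U_i]=\tanh(\lambda U_B)=:m_B$. Given $U_i$, the density of $Q_i+g_2$ with respect to the standard Gaussian law is therefore
\[
\bar\Lambda+\frac1J\sum_Bm_B\,\Xi_B,\qquad
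\bar\Lambda=\E_{\zeta,B_*,j}\,\Lambda(\zeta f_{\tau_{B_*,j}}),\qquad
\Xi_B=\E_{\zeta,j}\big[\zeta(-1)^j\Lambda(\zeta f_{\tau_{B,j}})\big].
\]
Averaging over $\zeta$ shows that $\bar\Lambda\ge e^{-1/2}$. The $m_B$ are independent and centered. With $Z\sim N(0,1)$,
\[
\E m_B^2=\E[\omega_Bm_B]=\E\tanh(\lambda^2+\lambda Z)\le\lambda^2,
\]
since $\tanh$ is odd and $1$-Lipschitz. Bounding mutual information by the $\chi^2$-divergence gives
\begin{equation}\label{chi}
I(U_i;Q_i+g_2)\le\frac{e^{1/2}\lambda^2}{J^2}\sum_B\E_0\,\Xi_B^2 .
\end{equation}

To bound $\E_0\Xi_B^2$, let $\phi(\xi)=|\hat f_0(\xi)|^2/n$. This is a measure on the group of frequencies, with total mass at most one, and $\langle f_\tau,f_{\tau'}\rangle=\sum_\xi\phi(\xi)e^{\ii\xi\cdot(\tau-\tau')}$. Let $\Phi=\sum_{l\ge0}\phi^{*l}/l!$. Then
\[
\E_0\,\Lambda(\zeta f_\tau)\Lambda(\zeta f_{\tau'})=\exp\langle f_\tau,f_{\tau'}\rangle=\sum_\xi\Phi(\xi)e^{\ii\xi\cdot(\tau-\tau')}.
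\]
By Lemma~\ref{lem:basic}(b), $\phi(|\xi|>t)\le C\kappa^2t^{-2\nu}$. If a sum of $l$ frequencies has size greater than $t$, then one of them has size greater than $t/l$. Hence
\[
\Phi(|\xi|>t)\le\sum_{l\ge1}\frac{l}{l!}\,\phi(|\xi|>t/l)\le C\kappa^2t^{-2\nu}.
\]
Now apply Jensen's inequality in $\zeta$, and use $|\E_j(-1)^je^{\ii jb\xi_1}|=|\sin(b\xi_1/2)|^{k+1}$. We obtain
\begin{equation}\label{Xi}
\E_0\,\Xi_B^2\le\sum_\xi\Phi(\xi)\min(1,b|\xi|)^{2k+2}
\le C\kappa^2b^{2k+2}\int_0^{1/b}t^{2k+1-2\nu}\,dt\le C\kappa^2b^{2\nu},
\end{equation}
because $2k+2-2\nu=d>0$. Combining \eqref{chain}--\eqref{Xi} gives
\[
I(U;Y)\le Cs'\lambda^2\kappa^2b^{2\nu}/J=Cc_1^2 .
\]
The law of $U$ is symmetric. By Pinsker's inequality, the laws of $(U,Y)$ and $(-U,Y)$ are therefore close to the same product law. For small $c_1$, their total variation distance is at most $0.04$.

\paragraph{Step 4: Embedding in regression.}
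Let $p=\pm P/(2\sqrt N)$ and $q=Q/(2\sqrt N)$, where the sign indexes two hypotheses. Both vectors are orthogonal to $a$. Given $(p,q)$, let $H=[H_1,H_2]\in\R^{N\times2}$ and $G\in\R^{N\times n}$ have independent standard Gaussian entries, and set
\[
X=H_1a^T+\big(H[p,q]^T+G\big)(I-aa^T),\qquad y=H_2 .
\]
The rows are i.i.d.\ Gaussian, and $Xa=H_1$. Gaussian conditioning shows that \eqref{linear} holds with
\begin{equation}\label{embed}
\beta^*=\frac{q-\langle p,q\rangle a}{1+\|q\|_2^2},\qquad \sigma^2=\frac1{1+\|q\|_2^2}.
\end{equation}
Since $\Delta a=0$, we have $\beta^*\in\cS(k,s,\ell)$. By \eqref{inner}, $\|p\|_2=1/8$, and $\|q\|_2\le1/8$ with probability at least $0.99$. On this event, the standard deviation of a row of $X$ in any unit direction is within $\|p\|_2+\|q\|_2\le1/4$ of one. So $I/2\preceq\Sigma\preceq2I$, and Assumption~\ref{as:design} holds. On the same event, $a^T\beta^*$ has sign $\mp$ and modulus at least $c\sqrt K/N\asymp\sqrt{x/N}$.

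If $\|H\|_{\mathrm{op}}\le2\sqrt N$, then given $H$, the matrix $H[p,q]^T+G$ has the same law as
\[
\frac{H[\pm U,Y]^T}{2\sqrt N}+\Big(I_N-\frac{HH^T}{4N}\Big)^{1/2}G .
\]
The condition on $H$ fails with probability at most $0.01$ for large $N$. Hence the two laws of $(X,y)$ are within $0.05$ in total variation. If $\cR(a)$ were smaller than the above modulus, the sign of an estimator would identify each hypothesis with probability at least $0.89$. This is a contradiction. \qed

\medskip
For Remark~\ref{rem:high}, take $b=1$ and keep only $J\asymp Nx/s$ bins in each group, so that again $K\asymp Nx$. Now $\nu<0$, and Lemma~\ref{lem:basic}(b) gives $\|f_\tau\|_2\le C\kappa$, where $\kappa\asymp c_1x\sqrt N/s\le c_1$. Replace \eqref{Xi} by $\E_0\Xi_B^2\le\Phi(\xi\ne0)\le e^{\|f_0\|_2^2}-1\le C\kappa^2$. The rest of the proof is unchanged.

\section{Proofs of corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:threshold}}

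If $A$ is unbounded, then $x\to\infty$ along a subsequence, and Theorem~\ref{thm:lower} rules out root-$N$ inference. For well-spaced knots, $A\asymp s^{(2k+2+d)/(2d)}N^{-(k+1)/d}$. So $A=O(1)$ is the condition in (a), and its sufficiency follows from Theorems~\ref{thm:pilot} and~\ref{thm:inference} and \eqref{biasA}.

For sufficiency in (b), take as pilot the least squares estimator over $\cS(k,s,\ell)$. Its error $v$ lies in a union of at most $n^{2s}$ subspaces of dimension at most $2s+1$. With $M=s\log n$, the vectors of norm $M^{-1/2}$ in this union form a set of Gaussian width at most $C$. Lemma~\ref{lem:dev} and the least squares inequality give $cN\|v\|_2^2\le C\sqrt{NM}\|v\|_2$ with probability tending to one. We may thus take $r=C\sqrt{s\log n/N}$ in Theorem~\ref{thm:inference}, and then $\sqrt N\bar e\le CA\sqrt{\log n}$. \qed

\subsection{Proof of Corollary~\ref{cor:ci}}

The events of Theorems~\ref{thm:pilot} and~\ref{thm:inference} have probability tending to one, and $\sqrt N\bar e\to0$ by \eqref{biasA}. The pilot is independent of $X$, so $\|X(\hat\beta_0-\beta^*)\|_2^2/N=O_{\mathbb P}(D/N)$. Hence $\hat\sigma/\sigma\to1$ in probability. Up to an event of vanishing probability, failure to cover therefore implies $|w_a^T\varepsilon|>(1.96-o(1))\sigma\|w_a\|_2$, which has probability at most $0.05+o(1)$. The length bound follows from Theorem~\ref{thm:inference} and $a^T\Theta a\ge1/C_x$. All these bounds are uniform. \qed

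\subsection{Proof of Corollary~\ref{cor:edge}}

For (a), apply Theorem~\ref{thm:inference} to the contrasts $(\delta_{\tau+1}-\delta_\tau)/\sqrt2$. Their biases and conditional standard deviations are uniformly $O(N^{-1/2})$. This gives the test. A union bound shows that all $n$ errors are $O(\sqrt{\log n/N})$ with probability tending to one, which gives the claim on thresholding.

For (b), rotate the construction of Appendix~\ref{app:lower} so that the tested node $\tau$ is at the center of the two unused blocks. For each node $z$, replace $f_z$ by $\kappa$ times the indicator of $\{z+1,\dots,z+\ell\}$. This changes $f_z$ only by a constant vector and preserves $\|f_z\|_2\le1$, so Steps 2 and 3 are unaffected. Now $P$ and $Q$ vanish near $\tau$, and $\|q\|_2\le1/8$ is nonrandom.

Carry out Step 4 with $a=\delta_\tau$. By \eqref{inner} and \eqref{embed}, $\beta^*_\tau=\mp\theta_0$ for a nonrandom $\theta_0\ge c\sqrt{x/N}$. Add to $\beta^*$ the known vector $\beta^0$ that equals $-\theta_0$ on the $\ell$ nodes before $\tau$, equals $\theta_0$ on the $\ell$ nodes after $\tau$, and is zero elsewhere. This replaces $y$ by $y+X\beta^0$ and leaves the total variation distance unchanged. The new coefficient vectors belong to $\cS(0,s,\ell)$. Their jump across $(\tau,\tau+1)$ is $0$ under one hypothesis and $2\theta_0$ under the other. Since $x\to\infty$, part (b) follows. \qed

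\section{Proofs of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:local}}

Let $\epsilon_0=r/\sqrt s$. Let $\epsilon_R$ be the $\ell_2$-norm of $\bar\beta-\beta^*$ on the nodes within distance $\ell/2$ of $R$. These neighborhoods have bounded overlap, so $\sum_R\epsilon_R^2\le Cr^2$.

Suppose that $\tau\in R$ is a knot of $\beta^*$, and write $\kappa=(\Delta\beta^*)_\tau$. No other knot lies in $R^+$. So for $\varphi$ supported in $R^+$,
\[
\langle\varphi,\Delta\bar\beta-\kappa\delta_\tau\rangle=\langle\Delta^T\varphi,\bar\beta-\beta^*\rangle\le\epsilon_R\|\Delta^T\varphi\|_2 .
\]
By the definition of $(z_R,\hat\kappa_R)$ and the triangle inequality, $\cN_R(\kappa\delta_\tau-\hat\kappa_R\delta_{z_R})\le2\epsilon_R$.

If $\tau=z_R$, the knot has weight zero. Otherwise let $t=|\tau-z_R|\in[1,\ell/20]$. Test the last inequality against the bumps $\varphi_{\tau,t/2}$, $\varphi_{z_R,t/2}$ and $\varphi_{\tau,\ell/20}$. Each of the first two equals one at its center and vanishes at the other point, and the third equals one at both. By Lemma~\ref{lem:basic}(a),
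\[
|\kappa|t^\nu\le C\epsilon_R,\qquad|\hat\kappa_R|t^\nu\le C\epsilon_R,\qquad|\kappa-\hat\kappa_R|\ell^\nu\le C\epsilon_R .
\]
The definition of $h_R^0$ now gives
\[
|\kappa|(h_R^0)^\nu\le\epsilon_0+C\epsilon_R,\qquad (t/h_R^0)^\nu\le1+C\epsilon_R/\epsilon_0 .
\]
Since $h_R^0\le h_R\le2h_R^0+t$,
\[
|\kappa|\rho_\tau=|\kappa|(h_R+t)^\nu(1+t/h_R)^\nu\le C(\epsilon_0+\epsilon_R)^2/\epsilon_0 .
\]
There are at most $s$ knots, and they lie in distinct boxes. Summing gives $\|\beta^*\|_\rho\le C(s\epsilon_0+r^2/\epsilon_0)\le C_1\sqrt s\,r$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

The multiscale decomposition below follows the treatment of convex hulls in \cite{BP,SX}, and the use of \v Sid\'ak's inequality follows Gluskin \cite{Gluskin}. Let $G_\tau=\Delta^+\delta_\tau$. Every vector $v$ is a constant plus $\sum_\tau(\Delta v)_\tau G_\tau$.

\paragraph{Step 1: Nested partitions.}
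For each $l\ge0$ we construct a partition of $\T$ into at most $CD2^{ld}$ cells. To each cell we attach a subspace $E$ of dimension at most $C$ such that
\begin{equation}\label{cells}
\dist(G_\tau,E)\le C2^{-l\nu}\rho_\tau\qquad\text{for every $\tau$ in the cell.}
\end{equation}
Fix a box $R$, and write $z=z_R$ and $h=h_R$. Assign $\tau\in R\setminus\{z\}$ to \emph{shell} $j$ if $j\ge0$ is the least integer with $|\tau-z|\le2^jh$. On this shell $\rho_\tau\ge(4^{j-1}h)^\nu$. The cells of level $l$ in $R$ are as follows.
\begin{itemize}
\item The node $z$ is a cell, with $E=\operatorname{span}(G_z)$.
\item Each shell $j\le l$ is cut by the dyadic grid anchored at $z$ with side $b=\max(1,2^{2j-l}h)$. This gives at most $C2^{(l-j)d}$ cells. If $b=1$, each cell is a single node $\tau$, and we take $E=\operatorname{span}(G_\tau)$. Otherwise we take the space $E_{x,b}$ of Lemma~\ref{lem:green}, where $x$ is the corner of the grid cube. The error is at most $Cb^\nu=C2^{-l\nu}(4^jh)^\nu$.
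\item All shells $j>l$ together form one cell, with $E=E_{z,2^lh}$. By Lemma~\ref{lem:green} with $u=2^{j-l}$, the error on shell $j$ is at most $C(2^jh)^\nu\sqrt{1+j-l}\le C2^{-l\nu}(4^jh)^\nu$.
\end{itemize}
This proves \eqref{cells} and the bound on the number of cells. The partitions are nested, and for large $l$ the approximation is exact.

\paragraph{Step 2: Chaining.}
Choose $l_0\ge0$ with $M\le D2^{l_0d}<2^dM$. Let $W$ be the sum of the constants and all the subspaces of level $l_0$, so that $\dim W\le CM$. For each cell of level $l>l_0$, take an orthonormal basis of the sum of its subspace and the subspace of its parent. Let $V_l$ be the union of these bases. Then $|V_l|\le CM2^{(l-l_0)d}$. Define
\[
\mathcal P=\big\{g'\in W^\perp:\ |\langle g',v\rangle|\le C_4\sqrt{l-l_0}\ \text{ for all }l>l_0\text{ and }v\in V_l\big\}.
\]
Project $G_\tau$ onto the subspace of its cell at each level. By \eqref{cells}, the projections at levels $l-1$ and $l$ differ by at most $C2^{-l\nu}\rho_\tau$ in norm. Their difference lies in the span of at most $C$ orthonormal vectors of $V_l$. For $g'\in\mathcal P$, telescoping gives
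\[
|\langle g',G_\tau\rangle|\le C\rho_\tau\sum_{l>l_0}2^{-l\nu}\sqrt{l-l_0}\le C(D/M)^{\nu/d}\rho_\tau .
\]
Consequently, for all $g$ and $v$,
\begin{equation}\label{split}
\langle g,v\rangle\le\dist(g,\mathcal P)\|v\|_2+C(D/M)^{\nu/d}\|v\|_\rho .
\end{equation}

\v Sid\'ak's inequality \cite{Sidak} states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For a large constant $C_4$, the standard Gaussian measure of $\mathcal P$ in $W^\perp$ is therefore at least
\[
\prod_{l>l_0}\big(1-2e^{-C_4^2(l-l_0)/2}\big)^{|V_l|}\ge e^{-M}.
\]
Let $Z$ be the distance to $\mathcal P$ of a standard Gaussian vector in $W^\perp$. Gaussian concentration gives $e^{-M}\le\mathbb P(Z=0)\le e^{-(\E Z)^2/2}$. For $g\sim N(0,I_n)$, it follows that $\E\dist(g,\mathcal P)\le\sqrt{2M}+\sqrt{\dim W}\le C\sqrt M$. The lemma now follows from \eqref{split}. \qed

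\section{Supplementary lemmas}\label{app:supp}

\begin{lemma}\label{lem:dev}
Let $(X,\varepsilon)$ consist of $N_0\ge M\ge1$ observations satisfying Assumption~\ref{as:design}. Let $T\subset\R^n$ be a fixed symmetric set with $\mathsf w(T)\le C$ and Euclidean radius at most $M^{-1/2}$. With probability at least $1-Ce^{-M/2}$, every $v\in T$ satisfies
\[
\big|\|Xv\|_2-\sqrt{N_0}\|\Sigma^{1/2}v\|_2\big|\le C,\qquad|\langle\varepsilon,Xv\rangle|\le C\sqrt{N_0}.
\]
\end{lemma}

\begin{proof}
We use two known results for a bounded set $T'$. If $\tilde X$ has $N_0$ independent isotropic rows with bounded sub-Gaussian norm, then $\sup_{v\in T'}|\|\tilde Xv\|_2-\sqrt{N_0}\|v\|_2|$ is at most $C(\mathsf w(T')+t\operatorname{rad}(T'))$ with probability at least $1-2e^{-t^2}$ \cite{LMPV}. By Talagrand's comparison inequality \cite[Section 8.6]{HDP}, the same bound holds for $\sup_{v\in T'}|\langle Z,v\rangle|$ whenever $Z$ is a centered random vector with bounded sub-Gaussian norm.

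Take $t=\sqrt M$. Apply the first result to $X\Sigma^{-1/2}$ and $\Sigma^{1/2}T$, whose width is at most $\sqrt{C_x}\,\mathsf w(T)$. Apply the second, given $\varepsilon$, to $Z=X^T\varepsilon/\|\varepsilon\|_2$. Finally, $\|\varepsilon\|_2\le2\sqrt{N_0}$ with probability at least $1-e^{-N_0/2}$.
\end{proof}

Fix a smooth function $\chi$ on $\R^d$ that equals one on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. For $1/2\le t\le\ell/20$, define the bump $\varphi_{\tau,t}=\chi((\cdot-\tau)/t)$ on $\T$. Frequencies $\xi$ range over $(2\pi/m)\mathbb Z^d$ modulo $2\pi$, and $|\xi|$ is the periodic sup-distance to zero. We write $\hat v(\xi)=\sum_\tau v_\tau e^{\ii\xi\cdot\tau}$, and $\hat\Delta$ for the symbol of $\Delta$. The next lemma does not require $\nu>0$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] The matrix $\Delta^T$ enlarges supports by at most $k+1$, and $\|\Delta^T\varphi_{\tau,t}\|_2\le Ct^{-\nu}$.
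\item[(b)] For every $t>0$, $\ n^{-1}\sum_{t<|\xi|\le2t}|\hat\Delta(\xi)|^{-2}\le Ct^{-2\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\Delta^T$ is a signed sum of boundedly many shifted differences of total order $k+1$, each with stencil radius at most $k+1$. So $\Delta^T\varphi_{\tau,t}$ has at most $Ct^d$ nonzero entries, each bounded by $Ct^{-k-1}$. This gives (a). For (b),
\[
|\hat\Delta(\xi)|^2=\Big(\sum_{i=1}^d4\sin^2(\xi_i/2)\Big)^{k+1}\asymp|\xi|^{2k+2},
\]
and there are at most $Cnt^d$ nonzero frequencies with $|\xi|\le2t$.
\end{proof}

\begin{lemma}\label{lem:green}
Let $q=\lfloor\nu\rfloor$ and $G_\tau=\Delta^+\delta_\tau$. For a node $x$ and an integer $b\ge1$, let $E_{x,b}$ be the span of the vectors $G_{x+b\alpha}$ over all multi-indices $\alpha$ with $\|\alpha\|_1\le q$. If $u\ge1$ and $|\tau-x|\le ub$, then
\[
\dist(G_\tau,E_{x,b})\le C(ub)^\nu\sqrt{\log(2u)}.
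\]
\end{lemma}

\begin{proof}
Take $x=0$, put $t=ub$, and regard $\tau$ as a point of $\mathbb Z^d$ with $|\tau|\le t$. Newton's forward difference formula gives a signed measure $\pi$ on the points $b\alpha$ that agrees with $\delta_\tau$ on all polynomials of total degree at most $q$. The Fourier transform of $\delta_\tau-\pi$ is
\[
\Gamma(\xi)=e^{\ii\xi\cdot\tau}-\sum_{\|\alpha\|_1\le q}\ \prod_{i=1}^d\binom{\tau_i/b}{\alpha_i}\big(e^{\ii b\xi_i}-1\big)^{\alpha_i}.
\]
The product of the binomial coefficients is at most $Cu^{\|\alpha\|_1}$ in absolute value. For real $\xi$ with $t|\xi|\ge1$, this gives $|\Gamma(\xi)|\le C\min(t|\xi|,u)^q$. The same bound on the coefficients shows that $|\Gamma|\le C$ on the complex polydisc of radius $1/t$. Since $\Gamma$ vanishes to order $q+1$ at zero, the Schwarz lemma gives $|\Gamma(\xi)|\le C(t|\xi|)^{q+1}$ for $t|\xi|\le1$.

Reduce $\pi$ modulo $m$, so that $\Delta^+\pi\in E_{x,b}$. By Parseval's identity and Lemma~\ref{lem:basic}(b) at the scales $2^l/t$,
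\[
\|G_\tau-\Delta^+\pi\|_2^2\le Ct^{2\nu}\Big(\sum_{l<0}4^{l(q+1-\nu)}+\sum_{l\ge0}4^{-l\nu}\min(2^l,u)^{2q}\Big)\le Ct^{2\nu}\log(2u).
\]
The last step uses $q\le\nu<q+1$ and $\nu>0$.
\end{proof}

\end{document}
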